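# Optimal Transport under Compressed Costs via a Single Potential Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal transport (OT) in an arbitrary metric can be approximated in subquadratic space by compressing the cost matrix. A recent paper uses Thorup–Zwick sampling to obtain a proxy cost of expected size $O(kn^{1+1/k})$ and distortion $2k-1$. Its main theorem states that, for fixed $k$, OT under this proxy can be solved to additive error $\varepsilon$ in $O(n^{1+1/k}/\varepsilon^2)$ time. The proof adapts a push–relabel matching algorithm and invokes a reduction from transport to matching.

We give a short, self-contained proof for every $k$ and arbitrary real masses. Our algorithm raises all dual weights, lowers them one landmark at a time until they are feasible again, and records each decrease as flow. It keeps no matching and discretizes neither costs nor masses. One quadratic potential bounds both the cost of the flow and the error in its marginals.

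## 1 Introduction

Let $\mu$ and $\nu$ be probability distributions supported on $n$-point sets $A$ and $B$ in a metric space $(X,d)$ of diameter 1. A *transport plan* is a nonnegative matrix $\pi$ on $A\times B$ with marginals $\mu$ and $\nu$. For a cost function $c$, write

$$c(\pi)=\sum_{a,b}\pi(a,b)\,c(a,b),\qquad \mathrm{OT}_c=\min_\pi c(\pi).$$

A plan is an **$\varepsilon$-additive approximation** if $c(\pi)\le \mathrm{OT}_c+\varepsilon$.

The paper [3] avoids storing all $n^2$ costs by replacing $d$ with a proxy $d'$ derived from the distance oracle of Thorup and Zwick [14]. It then runs the push–relabel algorithm of Lahn, Raghvendra, and Zhang (LRZ) [12] on $d'$, using a summary at each landmark to find admissible edges. The LRZ analysis rounds the costs, preserves relaxed feasibility while matched edges are evicted, bounds each dual weight, and charges the free vertices to dual growth. General masses require a further reduction to matching on $\Theta(n/\varepsilon)$ copies of the points [11]. To keep the dependence $1/\varepsilon^2$, LRZ also need a lemma that groups these copies by dual weight.

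Other solvers do not directly give the same bound. The guarantees for Sinkhorn iteration in [1] and for the first-order method in [4] contain logarithmic factors in $n$. Andoni et al. [2] solve OT on a sparse spanner by calling an almost-linear-time minimum-cost flow algorithm, which is a much deeper result.

We reprove the main theorem of [3] (Theorem 2) and the compression theorem on which it rests (Theorem 1).

**Contribution 1: Compression by Hubs.** We express the proxy as a two-hop labeling [10]. Let $V$ be the disjoint union of $A$ and $B$. A *hub representation* of size $m$ consists of a set of *hubs* and $m$ *links* $(v,z)$ between points $v\in V$ and hubs $z$. Each link has a length $\ell(v,z)\in[0,1]$, and every pair $(a,b)\in A\times B$ must share a hub. The represented cost is

$$d'(a,b)=\min\{\ell(a,z)+\ell(b,z): z\text{ is linked to both }a\text{ and }b\}\le 2. \tag{1}$$

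**Theorem 1 (Metric Compression).** *For every integer $k\ge1$, two scans of the distance matrix suffice to build a hub representation such that*

1. *its size is $O(kn^{1+1/k})$ in expectation and $O(kn^{1+1/k}\log n)$ with high probability;*
2. *$d\le d'\le(2k-1)d$ on $A\times B$;*
3. *$d'(a,b)=d(a,b)$ whenever $a$ is one of the $\lceil n^{1/k}\rceil$ nearest neighbors of $b$ in $A$.*

As in [3], the construction reads distances within $A$ as well as those between $A$ and $B$. Ties among neighbors are broken arbitrarily.

**Contribution 2: A Direct Solver.** Our solver uses no property of $d'$ other than (1).

**Theorem 2 (Additive Approximate OT under Compressed Costs).** *Given a hub representation of size $m$ and $0<\varepsilon\le1$, a deterministic algorithm computes a transport plan $\pi$ and a number $U$ with*

$$\mathrm{OT}_{d'}\le d'(\pi)\le U\le \mathrm{OT}_{d'}+\varepsilon$$

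*in $O(m/\varepsilon^2)$ time and $O(m)$ space.*

*In particular, for the proxy of Theorem 1 and for both proxies defined in [3], the expected time is $O(n^{1+1/k}/\varepsilon^2)$ for each fixed $k$. The space is $O(kn^{1+1/k})$ in expectation and $O(kn^{1+1/k}\log n)$ with high probability.*

Time counts arithmetic operations and comparisons on real numbers. The time bound of [3], whose solver is worked out for $k=2$, omits the factor $k$ in the size of its input. We therefore read it as a bound for fixed $k$. Our dependence on $k$ is linear. The results of [3] on parallel time, faster uniform matching, and incremental matching lie outside these two theorems, and we do not treat them.

**Techniques:** The dual constraints at a hub can be restored in linear time by lowering dual weights. Lowering never violates another constraint, so a single pass over the hubs restores all of them. We record the amounts lowered as flow. The final dual weight of a point is then proportional to the relative error in its marginal. Our potential adds the squared dual weights to the cost of the flow, and the squared term pays for correcting the marginals. No bound on an individual dual weight is needed.

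The ingredients have known origins. The sampling scheme and the substance of its analysis are from [14], and their use for this problem is from [3]. Each phase of our solver is a gradient step followed by cyclic projections in a mass-weighted Euclidean norm. This pattern appears in incremental proximal methods [5] and linear superiorization [8]. Recovering a primal solution from dual steps through a quadratic potential is standard for subgradient methods [13], and quadratic penalties on OT marginals are studied in [9]. The final correction follows Altschuler, Weed, and Rigollet [1], and the threshold search follows Brucker [7]. Our contribution is to combine these into a direct proof of Theorem 2. The only result we use without proof is that the median of $t$ numbers can be found deterministically in $O(t)$ time [6].

## 2 Compressed Cost Representation

**Construction.** Let $q=n^{1/k}$ and $A_0=A$. For $1\le i<k$, form $A_i$ by keeping each point of $A_{i-1}$ independently with probability $1/q$. The *level* $\lambda(z)$ of $z\in A$ is the largest $i$ with $z\in A_i$. The *bunch* of $v\in V$ is

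$$K(v)=\{z\in A: z\text{ is strictly closer to }v\text{ than every point of higher level}\}.$$

Create one hub for each point of $A$. Link each $v\in V$ to the hubs in $K(v)$, and also link each $b\in B$ to its $\lceil q\rceil$ nearest neighbors in $A$. Set $\ell(v,z)=d(v,z)$.

**Size of the representation.** There are $n\lceil q\rceil$ nearest-neighbor links, so it remains to bound the bunches.

**Lemma 1.** *The sum $\sum_{v}|K(v)|$ is at most $2knq$ in expectation and is $O(knq\log n)$ with high probability.*

*Proof.* Fix $v$, and let $N_i$ count the points of level $i$ in $K(v)$. For $i<k-1$, condition on $A_i$ and order it by distance from $v$. Every point counted by $N_i$ precedes all members of $A_{i+1}$. Hence $\Pr[N_i\ge t]\le(1-1/q)^t$ for integers $t\ge1$, and $\mathbb E[N_i]\le q$. The last count $N_{k-1}=|A_{k-1}|$ is binomial with mean $q$, so $\Pr[N_{k-1}\ge t]\le(eq/t)^t$.

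Summing the means gives the first claim. For a large constant $C$ and $t=\lceil Cq\ln n\rceil$, both tails are at most $n^{-C}$. A union bound over the $2kn$ counts gives the second claim when $k\le n$. When $k>n$, it follows from $|K(v)|\le n$. ∎

**Proxy cost.** The triangle inequality gives $d'\ge d$. Every $a\in A$ lies in its own bunch, so $d'(a,b)=d(a,b)$ whenever $b$ is linked to the hub $a$. This proves part 3 of Theorem 1. The next lemma completes part 2.

**Lemma 2.** *Every pair $(a,b)$ shares a hub, and $d'(a,b)\le(2k-1)d(a,b)$.*

*Proof.* Let $D=d(a,b)$. Choose $z\in A$ of highest level subject to

$$\min\{d(a,z),d(b,z)\}\le\lambda(z)D.$$

Such a point exists because $a$ qualifies. Both $d(a,z)$ and $d(b,z)$ are at most $(\lambda(z)+1)D$. If $z\notin K(v)$ for some $v\in\{a,b\}$, then a point $z'$ of higher level has $d(v,z')\le d(v,z)\le\lambda(z')D$, contrary to the choice of $z$. Thus $z$ is a common hub, and $d'(a,b)\le(2\lambda(z)+1)D\le(2k-1)D$. ∎

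**Construction algorithm.** The first scan finds the distance from each $v$ to each $A_i$, and the nearest neighbors of each $b$. These values determine whether an entry $d(v,z)$ gives a link. The second scan stores the entries that do. This proves Theorem 1.

**The proxies of [3].** Both proxies in [3] have the form (1), so the solver applies to exactly those costs.

- *The two-level proxy* uses $d(a,b)$ when $a$ is closer to $b$ than the nearest landmark $a_b\in A_1$, and uses $d(a,a_b)+d(a_b,b)$ otherwise. Make each landmark a hub, linked to all of $A$ and to the points $b$ that chose it. Place another hub at each $b$, linked to $b$ and to the points of $A$ closer to $b$ than $a_b$. By the triangle inequality, the direct route attains the minimum in (1) whenever it is present.
- *The $k$-level proxy* samples from $A\cup B$. The *pivots* of a point are its nearest points in the $k$ samples. A pair is routed through the best point that is a pivot of one endpoint and lies in the bunch of the other. Place two hubs at each point $p$. Link the first to the points of $A$ having $p$ as a pivot and to the points of $B$ having $p$ in their bunch. For the second, exchange $A$ and $B$.

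In both cases the lengths are true distances, and there are at most $\sum_v|K(v)|+2kn$ links. Lemma 1, applied with $A\cup B$ as the sampled set in the second case, gives the size bounds of Theorem 1.

## 3 Additive Approximate Transport

Fix a hub representation of size $m$, discarding hubs without links. Let $w(v)$ be the mass of $v$ under $\mu$ or $\nu$, so that $\sum_{v\in V}w(v)=2$. Let $s(v)=1$ on $A$ and $s(v)=-1$ on $B$. Write $N(z)$ for the set of points linked to $z$.

### 3.1 The Algorithm

Set $\delta=\varepsilon/2$, $T=\lceil4/\varepsilon^2\rceil$, and $R=\delta T\ge2/\varepsilon$. We keep a dual weight $y(v)$ for each point and a flow $f(v,z)\ge0$ on each link, all initially zero. Execute $T$ phases, each consisting of two steps.

**(i) Raise.** Add $\delta$ to every $y(v)$.

**(ii) Lower.** Process the hubs one after another. At hub $z$, choose $\theta\in\mathbb R$ so that the amounts

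$$x(v)=\max\{0,\ y(v)-\ell(v,z)-s(v)\theta\},\qquad v\in N(z),$$

are balanced between the two sides:

$$\sum_{v\in N(z)}s(v)\,w(v)\,x(v)=0. \tag{2}$$

Then, for each $v\in N(z)$, subtract $x(v)$ from $y(v)$ and add $w(v)x(v)/R$ to $f(v,z)$.

Lemma 4 below shows that $\theta$ exists and can be found in linear time. Three properties follow from the description.

**(P1)** *At every hub, the total flow from $A$ equals the total flow from $B$.* This is preserved by (2).

**(P2)** *At the end, $r(v):=\sum_z f(v,z)=w(v)\bigl(1-y(v)/R\bigr)$.* Indeed, $y(v)$ was raised by $R$ in total, so it was lowered by $R-y(v)$.

**(P3)** *At the start of each phase, $y(a)+y(b)\le d'(a,b)$ for all $a,b$.* This holds initially. Just after $z$ is processed, its linked points satisfy $y(a)\le\ell(a,z)+\theta$ and $y(b)\le\ell(b,z)-\theta$. Hence $y(a)+y(b)\le\ell(a,z)+\ell(b,z)$, and the weights only decrease during the rest of the phase.

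**The potential.** Let $\ell(f)=\sum_{(v,z)}\ell(v,z)f(v,z)$ be the cost of the flow, and define

$$\Phi=R\,\ell(f)+\frac12\sum_v w(v)\,y(v)^2 .$$

**Lemma 3.** *After $T$ phases, $\Phi\le R(\mathrm{OT}_{d'}+\delta)$.*

*Proof.* Averaging (P3) over an optimal plan gives $\sum_v w(v)y(v)\le\mathrm{OT}_{d'}$ at the start of each phase. Step (i) therefore changes $\Phi$ by

$$\delta\sum_v w(v)y(v)+\delta^2\le\delta(\mathrm{OT}_{d'}+\delta).$$

Now consider a hub $z$ in step (ii). Whenever $x(v)>0$, the weight before the update is $y(v)=\ell(v,z)+s(v)\theta+x(v)$. So $\Phi$ changes by

$$\sum_{v\in N(z)}w(v)x(v)\Bigl(\ell(v,z)-y(v)+\frac{x(v)}2\Bigr)
=-\theta\sum_{v\in N(z)}s(v)w(v)x(v)-\frac12\sum_{v\in N(z)}w(v)x(v)^2,$$

which is at most zero by (2). Since $\Phi$ starts at zero and $\delta T=R$, the lemma follows. ∎

### 3.2 Efficient Implementation

**Lemma 4.** *A threshold $\theta$ satisfying (2) exists and can be found in $O(|N(z)|)$ time.*

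*Proof.* The left side of (2) is a continuous piecewise linear function $F(\theta)$. The term of $v$ has one breakpoint, at $s(v)(y(v)-\ell(v,z))$. At the smallest breakpoint all terms from $B$ vanish, so $F\ge0$. At the largest all terms from $A$ vanish, so $F\le0$. Hence a root lies between them.

Maintain an interval with these signs at its endpoints. Merge all terms with no breakpoint in its interior into one affine function. Evaluate $F$ at the median of the remaining breakpoints, and move the appropriate endpoint there. This takes time linear in the number of unmerged terms and at least halves that number. When none remain, solve a linear equation on the interval. The times form a geometric series with sum $O(|N(z)|)$. ∎

**Lemma 5.** *In $O(m)$ time and space, the final flow can be converted into a transport plan $\pi$ with*

$$d'(\pi)\le\ell(f)+E,\qquad\text{where } E=\sum_v|r(v)-w(v)|.$$

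*Proof.* Two lists of nonnegative masses with equal totals can be *paired off* in linear time. Repeatedly transport the smaller of the two leading masses between their owners, and delete an exhausted item.

By (P1), we can pair off the flow from $A$ with the flow from $B$ at each hub. This gives a sparse matrix on $A\times B$ with at most $m$ entries and marginals $r$. By (1), its cost is at most $\ell(f)$.

Next visit each point $v$. If its current marginal exceeds $w(v)$, reduce its entries until equality holds. Removing mass $t$ lowers the marginal error at $v$ by $t$ and raises the total error elsewhere by at most $t$. The total error therefore stays at most $E$, and the cost does not increase.

Only deficits now remain. Their totals on $A$ and $B$ are equal, so each total is at most $E/2$. Pair them off. Since $d'\le2$, this adds cost at most $E$. All steps take $O(m+n)$ time and space, and $m\ge2n$ because every point has a link. ∎

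**Proof of Theorem 2.** Return the plan of Lemma 5 and $U=\ell(f)+E$. Then $\mathrm{OT}_{d'}\le d'(\pi)\le U$. By (P2), $E=\frac1R\sum_v w(v)|y(v)|$. Lemma 3 and the inequality $|t|-t^2/2\le1/2$ give

$$U\le\mathrm{OT}_{d'}+\delta+\frac1R\sum_v w(v)\Bigl(|y(v)|-\frac{y(v)^2}{2}\Bigr)
\le\mathrm{OT}_{d'}+\delta+\frac1R\le\mathrm{OT}_{d'}+\varepsilon .$$

By Lemma 4, each of the $T=O(1/\varepsilon^2)$ phases takes $O(m)$ time. The algorithm stores $O(1)$ numbers per point and per link. Substituting the bounds on $m$ from Section 2 completes the proof. ∎

**The original metric.** Since $d\le d'\le(2k-1)d$, the same plan satisfies $d(\pi)\le(2k-1)\mathrm{OT}_d+\varepsilon$. More precisely, suppose that pairs with $d'\ne d$ contribute a fraction $\gamma$ of the cost of an optimal plan for $d$. Evaluating that plan under $d'$ gives

$$d(\pi)\le\bigl(1+2(k-1)\gamma\bigr)\mathrm{OT}_d+\varepsilon .$$

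For $k=2$, this is the $(1+2\gamma)$ guarantee of [3].
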